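\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hH}{\widehat{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
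\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Optimal tolerance of the two-sided randomized GSVD and the cost of general Tikhonov regularization under a link condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-sided randomized GSVD compresses a general Tikhonov problem with subspaces computed from the forward matrix $A$ alone, and it never solves a system with the regularization matrix $L$. We determine when optimal accuracy is possible at such a low cost. We assume that $L$ has full column rank, that $\|Ax\|\asymp\|(L^\top L)^{-a/2}x\|$, and that the singular values of $A$ decay like $j^{-\alpha}$. For $a>1$, $\alpha>1/2$ and large dimension $n$, we prove that the algorithm, with the standard a priori parameter, attains the optimal rate for every smoothness index $0<u\le a+2$, with a sketch size independent of $n$. We find the optimal tolerance up to a constant factor, and show that in the worst case no other choice of subspaces based on $A$ has a smaller order of dimension. For $a<1$ and $u>a$, every algorithm that accesses $L$ through products has a worst-case cost that grows with $n$. For each $\gamma<1-a$ and a large enough constant in the link condition, beating the standard-form error $\sqrt\delta$ at noise level $\delta$ by a large constant factor takes at least of order $\min\{n,(\delta^{1/(2a)}\cond L)^\gamma\}$ products, even if $A$ is known. Conjugate gradients attain the exponent $1-a$.
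\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$, $m\ge n$, come from the discretization of an ill-posed equation, and let $b$ be a noisy version of $A\hx$. General Tikhonov regularization estimates $\hx$ by
\begin{equation}\label{tik}
x_\lambda=\argmin_{x\in\R^n}\ \|Ax-b\|^2+\lambda^2\|Lx\|^2,
\end{equation}
where $L$ is typically a discrete differential operator. Small problems are solved with the generalized singular value decomposition (GSVD) \cite{Han89}. Large problems can be transformed to the standard form $L=I$, but this requires solves with $L$. Several projection methods have been designed to work with products alone; see \cite{HR10,KHE07,LRV12}.

Randomization gives particularly cheap methods of this kind. Xiang and Zou \cite{XZ15} restricted \eqref{tik} to a sampled row space of $A$. Related algorithms are due to Wei, Xie and Zhang \cite{WXZ16} and to Jia and Yang \cite{JY18}. Xu, Shen and Bai \cite{XSB24} reduced both sides. They run an adaptive range finder with uniform test vectors and tolerance $\epsilon$, first on $A$ and then on $A^\top P$, to obtain orthonormal bases $P$ and $Q$. A small GSVD then gives
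\begin{equation}\label{red}
x_\lambda^R=\argmin_{x\in\cR(Q)}\ \|P^\top(Ax-b)\|^2+\lambda^2\|Lx\|^2 .
\end{equation}
The matrix $L$ enters only through the product $LQ$. In their experiments $x_\lambda^R$ is about as accurate as $x_\lambda$. Their error bound \cite[Theorem 5.4]{XSB24} does not explain this, since it contains $\|L(I-QQ^\top)\|$, which grows as the mesh is refined. They also leave open how $\epsilon$ should be chosen \cite[Section 6]{XSB24}. Ito and Jin \cite{IJ19} obtained error estimates under a source condition for another randomized method, which applies the pseudoinverse of $L$.

In this paper we find the optimal tolerance. We also decide when any method that only multiplies by $L$ can match \eqref{tik} at a cost independent of the mesh. We work in the classical setting of Natterer \cite{Nat84}. Let $L$ have full column rank, and put $\Lambda=(L^\top L)^{1/2}$ and $|x|_t=\|\Lambda^tx\|$. For some $a,\alpha>0$ and $C_0\ge1$ we assume
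\begin{align}
C_0^{-1}|x|_{-a}&\le\|Ax\|\le C_0|x|_{-a}\qquad(x\in\R^n),\label{link}\\
C_0^{-1}j^{-\alpha}&\le\sigma_j(A)\le C_0j^{-\alpha}\qquad(1\le j\le n).\label{decay}
\end{align}
We do not assume that $A^\top A$ and $L^\top L$ commute. The model case is an operator that smooths by $r$ derivatives in $d$ dimensions, with a penalty of order $s$ and compatible boundary conditions. Then $a=r/s$ and $\alpha=r/d$. The solution and the data satisfy
\begin{equation}\label{data}
|\hx|_u\le1,\qquad\|A\hx-b\|\le\delta\le1,\qquad 0<u\le a+2 .
\end{equation}
With $\lambda=\delta^{(a+1)/(a+u)}$, the error of $x_\lambda$ is $O(\delta^{u/(a+u)})$, and no method has a better order uniformly in $n$ \cite{EHN96,Nat84}. The standard form already attains this order for $u\le a$, and it attains $O(\sqrt\delta)$ for $u\ge a$. The range in which $L$ matters is therefore $u>a$.

Our first main result (Theorems \ref{thm:tol} and \ref{thm:sharp}) concerns $a>1$ and $\alpha>1/2$. Define
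\begin{equation}\label{star}
\theta=\begin{cases}a,&u\le a,\\ u,&u>a,\ a\ge2,\\[1mm] a+\dfrac{a(u-a)}{2a-2},&u>a,\ 1<a<2,\end{cases}
\qquad k_*=\delta^{-\frac{\theta}{\alpha(a+u)}},\qquad\epsilon_*=k_*^{\frac12-\alpha}.
\end{equation}
Take $\lambda$ as above and let $\epsilon$ be a small multiple of $\epsilon_*$. For all large $n$, with high probability, the two-sided algorithm stops after $O(k_*)$ samples and has the optimal error $O(\delta^{u/(a+u)})$. Conversely, suppose that $C_0$ is not too small and keep the same $\lambda$. Then no rule that computes $P$ and $Q$ from $A$ guarantees this error in \eqref{red} with $o(k_*)$ columns in $Q$. This includes the exact SVD. In particular, the order of $\epsilon_*$ cannot be increased.

For $u>a$ the exponent $\theta$ blows up as $a$ decreases to $1$. Our second main result (Theorems \ref{thm:upper} and \ref{thm:lower}) shows that $a=1$ is a threshold for all algorithms. Let $a<1$, $u>a$ and $\delta^{u/(a+u)}\le E\le\sqrt\delta$. In the worst case, the number of products with $L$ and $L^\top$ needed for an error of order $E$ is
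\[
\min\Big\{n,\ \big((\delta/E)^{1/a}\cond L\big)^{1-a}\Big\},
\]
in the following sense. The upper bound holds up to a factor $\log(2/\delta)$ once the displayed quantity exceeds one. The lower bound holds with any exponent $\gamma<1-a$, provided that $C_0$ is large in terms of $\gamma$. It applies to adaptive randomized algorithms that know $A$ completely. Thus, for $u>a$ and large $C_0$, optimal accuracy at a cost independent of $n$ is possible if and only if $a\ge1$.

Optimal rates for Tikhonov regularization in subspaces of a Hilbert scale, such as spline spaces, go back to Engl and Neubauer \cite{EN88}. Here the subspace is random and is chosen without knowledge of the scale. We can show that it approximates well only up to the index $a$, and this limitation produces the exponent $\theta$. Lower bounds on the number of products for a single linear system were proved by Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW20} and by Derezi\'nski, Epperly and Meyer \cite{DEM26}; see also \cite{CDLLN24}. They do not apply directly here, because by \eqref{link} the matrix $A$ gives the algorithm an optimal preconditioner for a power of $L^\top L$. We borrow the hidden-block idea of \cite{BHSW20}, and combine it with the fact, proved below, that a column-scaled Gaussian matrix satisfies \eqref{link} together with a fixed diagonal matrix.

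Section \ref{sec2} collects some preliminary estimates. Section \ref{sec3} studies the subspaces produced by two-sided uniform sampling. Section \ref{sec4} contains the error analysis and the choice of the tolerance. Section \ref{sec5} treats general algorithms, and Section \ref{sec6} contains concluding remarks.

We use the following notation. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_M=(x^\top Mx)^{1/2}$. The range of $B$ is $\cR(B)$ and its singular values are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. The coordinate vectors are $e_j$, and $t_+=\max\{t,0\}$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $a,\alpha,u,C_0$. They may change from line to line, and they never depend on $n$ or $\delta$. Symmetric matrices are compared as quadratic forms. All arithmetic is exact.

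\section{Preliminaries}\label{sec2}
This section records some standard facts on Hilbert scales and on uniform random matrices.

\begin{definition}
A problem $(A,L,\hx,b)$ is \emph{admissible} if it satisfies \eqref{link}--\eqref{data}.
\end{definition}

The link condition \eqref{link} says that the singular values of $A\Lambda^a$ lie in $[C_0^{-1},C_0]$. Hence
\begin{equation}\label{dual}
|A^\top w|_a\le C_0\|w\|,\qquad\text{and every $x$ equals $A^\top w$ for some $w$ with }\|w\|\le C_0|x|_a .
\end{equation}
If $A=D^{-a}$ with $D$ positive definite, then \eqref{link} is equivalent to $|x|_a\asymp\|D^ax\|$. By \eqref{link} and \eqref{decay}, the $j$-th smallest eigenvalue of $\Lambda$ is of order $j^{\alpha/a}$. In particular,
\[
\Lambda\gtrsim I,\qquad \|L\|\asymp\cond L\asymp N:=n^{\alpha/a}.
\]

We use the Heinz--Kato inequality in the following form.

\begin{lemma}[\cite{Kat61}]\label{lem:heinz}
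Let $\Lambda_1,\Lambda_2$ be symmetric positive definite and let $B\ne0$. Then $\log\|\Lambda_2^tB\Lambda_1^{-v}\|$ is a convex function of $(t,v)\in\R^2$. In particular, $\|\Lambda_1x\|\asymp\|\Lambda_2x\|$ implies $\|\Lambda_1^tx\|\asymp\|\Lambda_2^tx\|$ for $|t|\le1$.
\end{lemma}

The next lemma contains Natterer's estimate.

\begin{lemma}\label{lem:basic}
Consider an admissible problem. Let $T\ge1$, $\lambda=T^{-a-1}$ and $M=A^\top A+\lambda^2\Lambda^2$. Let $x_T$ be the projection of $\hx$ onto the eigenvectors of $\Lambda$ with eigenvalues at most $T$. Then
\begin{gather}
\|x\|\lesssim T^a\|x\|_M\qquad(x\in\R^n),\label{b1}\\
\|\hx-x_T\|\le T^{-u},\qquad|x_T|_a\lesssim T^{(a-u)_+},\label{b2}\\
\|x_\lambda-x_T\|_M\le\|b-Ax_T\|+\lambda^2\|M^{-1/2}\Lambda^2x_T\|\lesssim\delta+T^{-a-u}.\label{b3}
\end{gather}
In particular, $\|x_\lambda-\hx\|\lesssim\delta T^a+T^{-u}$.
\end{lemma}
\begin{proof}
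We have $M\asymp\Lambda^{-2a}+\lambda^2\Lambda^2\ge T^{-2a}I$, which is \eqref{b1}. The spectral theorem gives \eqref{b2}, as well as $|\hx-x_T|_{-a}\le T^{-a-u}$ and $|x_T|_{a+2}\le T^{a+2-u}$. The first of these bounds controls $\|b-Ax_T\|$. Since $M^{-1}\lesssim\Lambda^{2a}$, the second gives $\lambda^2\|M^{-1/2}\Lambda^2x_T\|\lesssim T^{-a-u}$. Finally,
\[
x_\lambda-x_T=M^{-1}\big(A^\top(b-Ax_T)-\lambda^2\Lambda^2x_T\big),\qquad\|M^{-1/2}A^\top\|\le1 .\qedhere
\]
\end{proof}

From now on, a \emph{uniform random matrix} has independent entries that are uniform on $[-\sqrt3,\sqrt3]$.

\begin{lemma}\label{lem:unif}
Let $\Omega\in\R^{n\times\ell}$ be a uniform random matrix. The following hold with absolute constants.
\begin{enumerate}
\item[(i)] For fixed $B$ and $t\ge\ell$, we have $\|B\Omega\|\le C(\|B\|_F+\sqrt t\,\|B\|)$ with probability at least $1-2e^{-t}$.
\item[(ii)] Let $V\in\R^{n\times r}$ be fixed with orthonormal columns, and suppose that $s:=\max\{r,\ell\}\ge C\min\{r,\ell\}$. Then $\sigma_{\min\{r,\ell\}}(V^\top\Omega)\ge\sqrt s/2$ with probability at least $1-2e^{-cs}$.
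\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $y$, let $X$ be $\Omega y$ or $\Omega^\top Vy$. Its entries are independent and centered, with variance one and bounded subgaussian norm. By \cite[Theorem 2.1]{RV13},
\[
\BP\big\{\big|\|BX\|-\|B\|_F\big|>\tau\|B\|\big\}\le2e^{-c\tau^2}.
\]
The unit sphere of $\R^d$ has a $1/4$-net with at most $9^d$ points. A union bound with $d=\ell$ gives (i). For (ii) take $d=\min\{r,\ell\}$, and $B=V^\top$ or $B=I$. With the stated probability, the quadratic form of the $d\times d$ Gram matrix of $V^\top\Omega$ is within $s/4$ of $s$ on the net. It is then within $s/2$ of $s$ on the whole sphere.
\end{proof}

\section{Approximation properties of two-sided uniform sampling}\label{sec3}
In this section we show that a subspace sampled from $A$ approximates well in all the norms $|\cdot|_t$ with $|t|\le a$, for every $L$ linked to $A$. We assume $\alpha>1/2$.

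The range finder of \cite[Algorithm 3.1]{XSB24} acts on a matrix $B$ as follows. Draw independent uniform random vectors $\omega_1,\omega_2,\ldots$, and let $\Pi_j$ be the orthogonal projection onto the span of $B\omega_1,\ldots,B\omega_j$. Let
\[
\ell=\min\{j\ge0:\ \|(I-\Pi_j)B\omega_{j+1}\|\le\epsilon\},
\]
and return an orthonormal basis of $\cR(\Pi_\ell)$. The blocking used in \cite{XSB24} does not change this output. Algorithm \ref{alg} restates the two-sided method.

\begin{algorithm}[ht]
\caption{Two-sided uniformly randomized GSVD solution \cite[Section 5.1]{XSB24}}\label{alg}
{\bf Input:} $A$, $L$, $b$, a parameter $\lambda>0$ and a tolerance $\epsilon>0$.\quad{\bf Output:} $x_\lambda^R$.
\begin{algorithmic}[1]
\STATE Apply the range finder to $A$ to obtain $P\in\R^{m\times\ell_1}$.
\STATE Apply it to $A^\top P$, with new test vectors, to obtain $Q\in\R^{n\times\ell_2}$.
\STATE Solve \eqref{red} by the GSVD of $\{P^\top AQ,LQ\}$.
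\end{algorithmic}
\end{algorithm}

One small sample does not certify a small residual, so we analyze the stopping rule directly. The first step of the proof below is the usual argument for a fixed number of samples \cite{HMT11,SM23}. We write the tolerance as
\[
\epsilon=k^{\frac12-\alpha},\qquad k\ge1\ \text{real}.
\]

\begin{lemma}\label{lem:rf}
Suppose that $\sigma_j(B)\le C_0j^{-\alpha}$ for all $j$. Then $\ell\le Ck$ with probability at least $1-Ce^{-ck}$. If also $\sigma_j(B)\ge c_1j^{-\alpha}$ for all $j\le c_1k$, then $\|(I-\Pi_\ell)B\|\le Ck^{-\alpha}$ with probability at least $1-Ce^{-ck}$. Here the constants may also depend on $c_1$.
\end{lemma}
\begin{proof}
We may assume that $k$ is large. Put $B_j=(I-\Pi_j)B$. We claim that for each $j$, with probability at least $1-Ce^{-cj}$,
\begin{equation}\label{fixed}
\|B_j\|\lesssim j^{-\alpha},\qquad\|B_j\|_F\lesssim j^{\frac12-\alpha}.
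\end{equation}
If $j\ge\rank B$, then $B_j=0$ almost surely. Otherwise split the SVD of $B$ after $r=\lfloor cj\rfloor$ terms, with singular value blocks $\Sigma_1,\Sigma_2$ and right singular vectors $V_1,V_2$. Put $\Omega_i=V_i^\top[\omega_1,\ldots,\omega_j]$. By \cite[Theorem 9.1]{HMT11}, if $\Omega_1$ has full row rank, then
\[
\|B_j\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|^2,
\]
and the same holds in the Frobenius norm. Lemma \ref{lem:unif} gives $\|\Omega_1^\dagger\|\le2j^{-1/2}$ and $\|\Sigma_2\Omega_2\|\lesssim j^{1/2-\alpha}$. Since $\Sigma_2\Omega_2\Omega_1^\dagger$ has rank at most $j$, \eqref{fixed} follows.

The vector $\omega_{j+1}$ is independent of $B_j$. By \eqref{fixed} and Lemma \ref{lem:unif}(i) with $t=j$, we have $\|B_j\omega_{j+1}\|\lesssim j^{1/2-\alpha}$ with probability at least $1-Ce^{-cj}$. This is at most $\epsilon$ for $j=\lceil Ck\rceil$, which proves the first assertion.

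Now let $r=\lfloor c_2k\rfloor$ with $c_2\le c_1/2$. For $j\le r$ we have $\sigma_r(B_j)\ge\sigma_{2r}(B)\ge c_1(2r)^{-\alpha}$. Apply Lemma \ref{lem:unif}(ii) to $\omega_{j+1}$ and the first $r$ right singular vectors of $B_j$. With probability at least $1-2e^{-cr}$,
\[
\|B_j\omega_{j+1}\|\ge c_1(2r)^{-\alpha}\sqrt r/2>\epsilon,
\]
provided that $c_2$ is small. A union bound over $j\le r$ gives $\ell\ge r$. Then $\|B_\ell\|\le\|B_r\|\lesssim k^{-\alpha}$ by \eqref{fixed}.
\end{proof}

For the two stages together we have the following result.

\begin{proposition}\label{prop:event}
Let $A$ satisfy \eqref{decay} and let $n\ge Ck$. With probability at least $1-Ce^{-ck}$, Algorithm {\rm\ref{alg}} gives $\ell_2\le\ell_1\le Ck$ and
\begin{equation}\label{event}
\|(I-PP^\top)A\|+\|A(I-QQ^\top)\|\lesssim k^{-\alpha},\qquad\|A^\top Py\|\gtrsim k^{-\alpha}\|y\|\quad(y\in\R^{\ell_1}).
\end{equation}
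\end{proposition}
\begin{proof}
Lemma \ref{lem:rf} with $B=A$ bounds $\ell_1$ and $\|(I-PP^\top)A\|$. It follows that
\[
\sigma_j(A)\ge\sigma_j(A^\top P)\ge\sigma_j(A)-Ck^{-\alpha},
\]
and the right side is at least $\sigma_j(A)/2$ for $j\le ck$. We may therefore apply Lemma \ref{lem:rf} to $B=A^\top P$, conditionally on $P$. This gives $\|P^\top A(I-QQ^\top)\|\lesssim k^{-\alpha}$, and hence the first part of \eqref{event}.

Let $\Omega$ consist of the first $\bar\ell=\lceil Ck\rceil$ test vectors of the first stage, so that $\cR(P)\subset\cR(A\Omega)$. Split the SVD of $A$ after $r=\lceil C\bar\ell\,\rceil\le n$ terms and put $\Omega_i=V_i^\top\Omega$. By Lemma \ref{lem:unif}, with probability at least $1-Ce^{-ck}$,
\[
\|\Sigma_2\Omega_2y\|\lesssim k^{\frac12-\alpha}\|y\|\lesssim\|\Sigma_1\Omega_1y\|\qquad\text{for all }y .
\]
For $z=A\Omega y$ we obtain $\|z\|\lesssim\|\Sigma_1\Omega_1y\|\le\sigma_r(A)^{-1}\|A^\top z\|$. This is the second part of \eqref{event}.
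\end{proof}

The event \eqref{event} does not involve $L$. To pass to the scale generated by $L$ we use its second part as an inverse inequality, as in the proof that the $L^2$ projection onto a finite element space is stable in $H^1$ \cite{BX91}.

\begin{lemma}\label{lem:approx}
Assume \eqref{link} and \eqref{event}, and put $S=k^{\alpha/a}$. Then
\[
|(I-QQ^\top)x|_t\lesssim S^{t-v}|x|_v\qquad(-a\le t\le v\le a).
\]
\end{lemma}
\begin{proof}
Let $F=QQ^\top$, and write $x=A^\top w$ with $\|w\|\lesssim|x|_a$. Then
\[
|(I-F)x|_{-a}\lesssim\|A(I-F)A^\top w\|\lesssim S^{-2a}|x|_a,
\]
which is the case $(t,v)=(-a,a)$.

Next put $z=A^\top PP^\top w$. By \eqref{event}, both $Fx$ and $z$ are within $CS^{-a}\|w\|$ of $x$. Both lie in $\cR(A^\top P)$, so $Fx-z=A^\top Py$ with $\|y\|\lesssim\|w\|$. By \eqref{dual}, $|Fx|_a\lesssim\|w\|+\|y\|\lesssim|x|_a$. This is the case $(a,a)$, and the case $(-a,-a)$ follows by transposition. Lemma \ref{lem:heinz} extends the estimate to the triangle spanned by these three points.
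\end{proof}

\section{Tikhonov regularization with the optimal tolerance}\label{sec4}
In this section we bound the error of Algorithm \ref{alg}, derive the tolerance from the bound, and prove that it cannot be improved.

\subsection{Error analysis}
\begin{theorem}\label{thm:err}
Let $a\ge1$. Suppose that \eqref{event} holds, and put $S=k^{\alpha/a}$. Then for every admissible problem with this matrix $A$, and every $\lambda=T^{-a-1}$ with $1\le T\le cS$,
\begin{equation}\label{err}
\|x_\lambda^R-\hx\|\lesssim\delta T^a+T^{-u}+S^{-a}(S/T)^{(2-a)_+}.
\end{equation}
\end{theorem}
\begin{proof}
We use the notation of Lemma \ref{lem:basic}. Put $\hH=A^\top PP^\top A$ and $\hM=\hH+\lambda^2\Lambda^2$. Since $0\le M-\hM\lesssim S^{-2a}I$, estimate \eqref{b1} and $T\le cS$ give $M/2\le\hM\le M$. Let $Z=Q(Q^\top\hM Q)^{-1}Q^\top$. Then $\Pi=Z\hM$ is the $\hM$-orthogonal projection onto $\cR(Q)$, and
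\[
x_\lambda^R=ZA^\top PP^\top b=\Pi x_T+Z\big(A^\top PP^\top(b-Ax_T)-\lambda^2\Lambda^2x_T\big).
\]
We have $\|Zy\|_{\hM}\le\|\hM^{-1/2}y\|$ and $\|\hM^{-1/2}A^\top P\|\le1$. Hence \eqref{b1}--\eqref{b3} give
\begin{equation}\label{split}
\|x_\lambda^R-\hx\|\lesssim\delta T^a+T^{-u}+\|d\|,\qquad d=(I-\Pi)x_T .
\end{equation}

We estimate $d$ by the Aubin--Nitsche duality argument \cite{Cia78}. Since $S^{-a-1}\le\lambda$, Lemma \ref{lem:approx} yields
\begin{equation}\label{cea}
\|(I-\Pi)x\|_{\hM}\le\|(I-QQ^\top)x\|_M\lesssim\lambda S^{1-v}|x|_v\qquad(1\le v\le a).
\end{equation}
Let $\varphi=\hM^{-1}d$. By \eqref{b1}, $\|\varphi\|_{\hM}\lesssim T^a\|d\|$. Consequently
\[
\|\varphi\|\lesssim T^{2a}\|d\|,\qquad|\hH\varphi|_a\lesssim\|P^\top A\varphi\|\lesssim T^a\|d\|.
\]
Split $\varphi=\varphi'+\varphi''$ into its components on the eigenvalues of $\Lambda$ that are at most $T$ and greater than $T$. Project the equation $\lambda^2\Lambda^2\varphi=d-\hH\varphi$ onto the second spectral subspace. This gives
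\[
\lambda^2|\varphi''|_2\le\|d\|+T^{-a}|\hH\varphi|_a\lesssim\|d\|.
\]
With $v=\min\{a,2\}$ we conclude that
\[
\lambda^2|\varphi|_v\le\lambda^2T^v\|\varphi'\|+\lambda^2T^{v-2}|\varphi''|_2\lesssim T^{v-2}\|d\|.
\]
The vector $d$ is $\hM$-orthogonal to $\cR(Q)$. Applying \eqref{cea} to $x_T$ and to $\varphi$, we find
\[
\|d\|^2=d^\top\hM(I-\Pi)\varphi\lesssim\lambda S^{1-a}|x_T|_a\cdot\lambda S^{1-v}|\varphi|_v\lesssim S^{-a}(S/T)^{(2-a)_+}|x_T|_a\|d\|.
\]
If $u\ge a$, then $|x_T|_a\lesssim1$ and \eqref{err} follows from \eqref{split}. Since $a\ge1$, we always have
\begin{equation}\label{third}
S^{-a}(S/T)^{(2-a)_+}=T^{-a}(T/S)^{\min\{a,\,2a-2\}}\le T^{-a}.
\end{equation}
If $u<a$, this and \eqref{b2} give $\|d\|\lesssim T^{-u}$, and \eqref{err} follows again.
\end{proof}

\subsection{Choice of the tolerance $\epsilon$}
In the rest of this section we fix
\[
T=\delta^{-1/(a+u)},\qquad\lambda=T^{-a-1}=\delta^{(a+1)/(a+u)}.
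\]
The optimal error is then $T^{-u}$, and $k_*=T^{\theta/\alpha}$ in \eqref{star}.

\begin{theorem}\label{thm:tol}
Let $a>1$ and $\alpha>1/2$. Let $\epsilon=k^{1/2-\alpha}\le c\,\epsilon_*$, and let $A$ satisfy \eqref{decay} with $n\ge Ck$. With probability at least $1-Ce^{-ck}$, Algorithm {\rm\ref{alg}} uses at most $Ck$ products with $A$, $A^\top$ and $L$, and
\[
\|x_\lambda^R-\hx\|\le C\delta^{u/(a+u)}
\]
holds simultaneously for all $L,\hx,b$ for which the problem is admissible. For $\epsilon=c\,\epsilon_*$ the number of products is $O(k_*)$.
\end{theorem}
\begin{proof}
The algorithm uses at most $\ell_1+1$ products with $A$, $\ell_1$ with $A^\top$, and $\ell_2$ with $L$. The bound on $\epsilon$ means that $S^a=k^\alpha\ge CT^\theta$ with $C$ as large as we wish. Since $\theta\ge a$, Proposition \ref{prop:event} and Theorem \ref{thm:err} apply. The first two terms in \eqref{err} equal $T^{-u}$. By \eqref{third}, the last term is at most
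\[
T^{-a-(\theta/a-1)\min\{a,\,2a-2\}}=T^{-\max\{a,u\}}.\qedhere
\]
\end{proof}

\subsection{Sharpness}
For all lower bounds in this paper we take
\begin{equation}\label{diagA}
\nu_j=j^{\alpha/a},\qquad D=\diag(\nu_1,\ldots,\nu_n),\qquad A=D^{-a}=\diag(j^{-\alpha}).
\end{equation}
We first construct a family of regularization matrices linked to this $A$.

\begin{lemma}\label{lem:family}
Let $a\ge1$, $a<u\le a+2$ and $1<i<j\le n$. Put
\[
h=e_1+\nu_i^ae_i,\qquad L_j^\pm=D\pm\nu_j^{1-a}e_jh^\top,\qquad x_j^\pm=e_1\mp\nu_j^{-a}e_j .
\]
There is $C_1\ge1$, depending only on $a$, such that $\{A,L_j^\pm\}$ satisfies \eqref{link} with constant $C_1$, and $|x_j^\pm|_u\le C_1$ in the scale of $L_j^\pm$.
\end{lemma}
\begin{proof}
We have $L_j^\pm=DY$, where $Y=I\pm\nu_j^{-a}e_jh^\top$ and $Y^{-1}=I\mp\nu_j^{-a}e_jh^\top$. For every $t\le a$, both $D^tYD^{-t}$ and its inverse have norm at most $1+\nu_j^{t-a}(1+\nu_i^{a-t})\le3$.

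We claim that $|x|_t\asymp\|D^tx\|$ for $-1\le t\le a$. This holds for $t=1$, and hence for $|t|\le1$ by Lemma \ref{lem:heinz}. Let $1<t\le a$ and assume the claim for $t-2$. Since $2-t\le a$,
\[
|x|_t=|Y^\top D^2Yx|_{t-2}\asymp\|D^{t-2}Y^\top D^2Yx\|\asymp\|D^tYx\|\asymp\|D^tx\|.
\]
This proves the claim, and the case $t=a$ is the link condition. Finally, $Yx_j^\pm=e_1$ and $Y^\top e_1=e_1$, so $\Lambda^2x_j^\pm=e_1$. Thus $|x_j^\pm|_u=|e_1|_{u-2}\asymp1$.
\end{proof}

The next lemma shows that one of two opposite rank-one perturbations must move a least squares solution.

\begin{lemma}\label{lem:rankone}
Let $\xi$ be a unit vector, and let $B$ and $B\pm\xi f^\top$ be injective on a subspace $\mathcal X\ne\{0\}$. Let $x_0$ and $x_\pm$ be the least squares solutions over $\mathcal X$ for these matrices, with a common right-hand side. Put
\[
\beta=\max_{0\ne x\in\mathcal X}\frac{|f^\top x|}{\|Bx\|},\qquad\chi=\dist(\xi,B\mathcal X)^2 .
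\]
Then
\[
\max_\pm|f^\top(x_\pm-x_0)|\ge\frac{\beta^2\chi}{1+\beta^2\chi}\,|f^\top x_0| .
\]
\end{lemma}
\begin{proof}
Choose coordinates on $\mathcal X$ in which $B$ has orthonormal columns. Then $\|f\|=\beta$. Put $p=B^\top\xi$ and $\eta=f^\top p$, so that $\chi=1-\|p\|^2$. Let $r_0,r_+$ be the residuals, and put $s_0=f^\top x_0$, $s_\pm=f^\top x_\pm$, $\mu_0=\xi^\top r_0$ and $\mu=\xi^\top r_+$.

We have $r_+=r_0+B(x_0-x_+)-s_+\xi$ and $B^\top r_0=0$. The normal equations $B^\top r_++\mu f=0$ give $x_+=x_0-s_+p+\mu f$. It follows that
\[
(1+\eta)s_+=s_0+\beta^2\mu,\qquad(1+\eta)\mu=\mu_0-\chi s_+ .
\]
Put $w_\pm=(1\pm\eta)^2+\beta^2\chi$. Eliminating $\mu$, we obtain
\[
w_+(s_+-s_0)=\beta^2\mu_0-(\eta+\eta^2+\beta^2\chi)s_0 .
\]
Replacing $\xi$ by $-\xi$ changes the signs of $\eta$ and $\mu_0$. Adding the two identities gives
\[
w_+(s_+-s_0)+w_-(s_--s_0)=-2(\eta^2+\beta^2\chi)s_0 .
\]
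The lemma follows because $w_\pm\ge0$ and $w_++w_-=2(1+\eta^2+\beta^2\chi)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $a>1$, $\alpha>0$ and $C_0\ge C_1$. For every $K\ge1$ there are $c_K,\delta_K>0$ with the following property. Let $\delta\le\delta_K$ and $n\ge k_*$, and let $A$ be given by \eqref{diagA}. Let $P,Q$ be any random matrices with orthonormal columns whose joint law does not depend on $L,\hx,b$. Then there is an admissible problem for which the solution of \eqref{red} satisfies
\[
\BP\big\{\rank Q\le c_Kk_*\ \text{ and }\ \|x_\lambda^R-\hx\|\le K\delta^{u/(a+u)}\big\}\le9/10 .
\]
\end{theorem}
\begin{proof}
The solution $x_\lambda^R$ is linear in $b$. We may therefore allow $|\hx|_u\le C_1$ if we replace the target error by $E=C_1KT^{-u}$. Put $\ell=\lfloor c_Kk_*\rfloor$, where $c_K\le1/8$. We choose $c_K$ first and $\delta_K$ afterwards. Say that $(P,Q)$ \emph{solves} a problem if $\rank Q\le\ell$ and the error is at most $E$. Suppose, for a contradiction, that each problem is solved with probability greater than $9/10$.

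Let $\mathcal J=\{4\ell+1,\ldots,8\ell\}$ and $\varrho=(8c_K)^{\alpha/a}$. For small $\delta$,
\begin{equation}\label{band}
4^{-\alpha/a}\varrho\,T^{\theta/a}\le\nu_j\le\varrho\,T^{\theta/a}\qquad(j\in\mathcal J).
\end{equation}
We use the following counting fact. Among $4\ell$ orthonormal vectors, at least half have squared distance at least $1/2$ from any given subspace of dimension at most $\ell$. Indeed, the squared norms of their projections sum to at most $\ell$.

\emph{Case 1: $u\le a$.} Take $L=D$, $\hx=\nu_j^{-u}e_j$ and $b=A\hx$, for $j\in\mathcal J$. If $\rank Q\le\ell$, then for at least half of these problems
\[
\dist(\hx,\cR(Q))\ge(\varrho T)^{-u}/\sqrt2 .
\]
This exceeds $E$ if $\varrho$ is small. So at most half of the problems are solved, whatever $(P,Q)$ is, which is a contradiction.

Now let $u>a$, so that $\theta\ge u>a$. Let $i$ be the largest index with $\nu_i^{-u}\ge4E$, and put $\tau=\nu_i$. Then $c'T\le\tau\le T$, where $c'$ denotes positive constants that may depend on $K$ but not on $c_K$. By \eqref{band}, for small $\delta$ we have $1<i\le4\ell$ and
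\[
\|Ax_j^\pm-e_1\|=\nu_j^{-2a}\le\delta\qquad(j\in\mathcal J).
\]
By Lemma \ref{lem:family} we may use the following triples $(L,\hx,b)$:
\[
\mathcal P_0=(D,e_1,e_1),\qquad\mathcal P_1=(D,\tau^{-u}e_i,\tau^{-a-u}e_i),\qquad\mathcal P_j^\pm=(L_j^\pm,x_j^\pm,e_1)\quad(j\in\mathcal J).
\]
We show that whenever $\mathcal P_0$ and $\mathcal P_1$ are solved, at least a quarter of the problems $\mathcal P_j^\pm$ are not. The expected fraction of unsolved problems $\mathcal P_j^\pm$ is then at least $\frac8{10}\cdot\frac14>\frac1{10}$, which is a contradiction.

\emph{Case 2: $u>a$ and $a\ge2$.} If $\mathcal P_0$ and one of $\mathcal P_j^\pm$ are solved, then $\nu_j^{-a}\dist(e_j,\cR(Q))\le2E$. Here $\nu_j^{-a}\ge\varrho^{-a}T^{-u}$. For small $\varrho$ the counting fact rules this out for at least half of the indices $j$.

\emph{Case 3: $u>a$ and $1<a<2$.} Let $x_0$ and $z$ be the outputs for $\mathcal P_0$ and $\mathcal P_1$, and put
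\[
B=\begin{bmatrix}P^\top A\\ \lambda D\end{bmatrix},\qquad\xi_j=\begin{bmatrix}0\\ e_j\end{bmatrix},\qquad f_j=\lambda\nu_j^{1-a}h .
\]
The outputs $x_\pm$ for $\mathcal P_j^\pm$ are the least squares solutions over $\cR(Q)$ for $B\pm\xi_jf_j^\top$, with the same right-hand side as for $x_0$. Since $\|h\|\le2\tau^a$ and $E\le\tau^{-u}/4$, we have
\[
h^\top x_0\ge\tfrac12,\qquad h^\top z\ge\tfrac12\tau^{a-u}.
\]
Also $\|Bz\|\le\tau^{-a-u}$, because $Bz$ is an orthogonal projection of the right-hand side for $\mathcal P_1$. Testing with $z$ in the definition of $\beta$ and using \eqref{band}, we get
\[
\beta^2\ge\tfrac14\lambda^2\nu_j^{2-2a}\tau^{4a}\ge c'(T/\nu_j)^{2a-2}\ge c'\varrho^{2-2a}T^{a-u}.
\]
By the counting fact, $\dist(\xi_j,\cR(BQ))^2\ge1/2$ for at least half of the indices $j$. For these, Lemma \ref{lem:rankone} gives
\[
\max_\pm\|x_\pm-x_0\|\ge\frac1{4\tau^a}\cdot\frac{\beta^2}{2+\beta^2}\ge c'\min\{T^{-a},\ \varrho^{2-2a}T^{-u}\}>3E,
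\]
if first $\varrho$ and then $\delta$ are small. On the other hand, $\theta>u$ implies $\nu_j^{-a}\le E$ for small $\delta$. If both $\mathcal P_j^+$ and $\mathcal P_j^-$ were solved, we would have $\|x_\pm-x_0\|\le E+\nu_j^{-a}+E\le3E$. So one of the two is not solved.
\end{proof}

\begin{corollary}
Let $a>1$, $\alpha>1/2$ and $C_0\ge C_1$. For every $K\ge1$ there is $C_K$ such that the following holds for all small $\delta$ and all $n\ge k_*$. If $\epsilon\ge C_K\epsilon_*$, then on some admissible problem the error of Algorithm {\rm\ref{alg}} exceeds $K\delta^{u/(a+u)}$ with probability at least $1/20$.
\end{corollary}
\begin{proof}
For fixed test vectors, $\ell_1$ is nonincreasing in $\epsilon$. Apply Lemma \ref{lem:rf} at the tolerance $C_K\epsilon_*$. For large $C_K$ and small $\delta$, it gives $\ell_2\le\ell_1\le c_Kk_*$ with probability at least $19/20$. Now use Theorem \ref{thm:sharp}.
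\end{proof}

\begin{remark}
Cases 1 and 2 use only the distance from $\hx$ to $\cR(Q)$. So for $u\le a$ or $a\ge2$ the lower bound holds for every estimator with values in $\cR(Q)$, and in particular for every choice of $\lambda$. Case 3 is specific to \eqref{red} with the a priori parameter.
\end{remark}

\section{The number of products with the regularization matrix}\label{sec5}
In this section we consider arbitrary algorithms. An algorithm knows $b$ and the parameters $a,\alpha,u,C_0,\delta$. It learns about $L$ only through products $Lv$ and $L^\top w$, which it may choose adaptively and at random. Unless stated otherwise, it also knows $A$. For a target error $E$ we put
\begin{equation}\label{kap}
S=(E/\delta)^{1/a},\qquad\varkappa=\max\{1,N/S\},
\end{equation}
and recall that $N=n^{\alpha/a}\asymp\cond L$.

\subsection{Upper bounds}
The upper bounds follow from the standard estimate for conjugate gradients (CG) \cite{Gre97}: if the preconditioned condition number is $\kappa$, then $j$ steps reduce the energy norm of the error by the factor $2e^{-2j/\sqrt\kappa}$.

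\begin{theorem}\label{thm:upper}
Let $a>0$, $a<u\le a+2$ and $\delta^{u/(a+u)}\le E\le\sqrt\delta$. An error of at most $CE$ on all admissible problems is attained by deterministic algorithms that use
\begin{enumerate}
\item[(i)] at most $C\min\{n,\ \varkappa^{(1-a)_+}\log(2/\delta)\}$ products with $L$ and $L^\top$, if $A$ is known;
\item[(ii)] at most $C\min\{n,\ N^{(1-a)_+}\delta^{-1}\log(2/\delta)\}$ products with $A,A^\top,L,L^\top$ in total, if $A$ is also accessed only through products.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:basic} with $T=S$. Since $S^{-a-u}\le\delta$, we have $\|x_\lambda-\hx\|\lesssim E$. By \eqref{b1}, it suffices to find $x$ with $\|x-x_\lambda\|_M\lesssim\delta$. Note that $\|x_\lambda\|_M\le\|b\|\lesssim1$. Each matrix can be read with $n$ products, which gives the bound $Cn$.

(i) Put $H=A^\top A$ and $v=\min\{a,1\}$. By \eqref{link} and Lemma \ref{lem:heinz}, $H^{-v/a}\asymp\Lambda^{2v}$. With $\Lambda_S=\Lambda/S$ we therefore have
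\[
M_0:=H+S^{-2a-2v}H^{-v/a}\asymp S^{-2a}(\Lambda_S^{-2a}+\Lambda_S^{2v}),\qquad M\asymp S^{-2a}(\Lambda_S^{-2a}+\Lambda_S^2).
\]
Thus $M_0\lesssim M\lesssim\varkappa^{2-2v}M_0$. Apply CG to $Mx=A^\top b$ with the preconditioner $M_0$, starting from zero.

(ii) Apply CG to $(AMA^\top+\delta^2I)w=AA^\top b$, starting from zero. This minimizes
\[
\Phi(w)=\|A^\top w-x_\lambda\|_M^2+\delta^2\|w\|^2 .
\]
We have $\Phi(0)\lesssim1$. By \eqref{dual}, \eqref{b2} and \eqref{b3}, a suitable $w$ with $A^\top w=x_T$ shows that $\min\Phi\lesssim\delta^2$. Since $\|LA^\top\|\lesssim N^{(1-a)_+}$, the condition number is $O(\delta^{-2}N^{2(1-a)_+})$. After the stated number of steps we have $\Phi(w)\lesssim\delta^2$, and we return $A^\top w$.
\end{proof}

\subsection{Two lemmas on Gaussian matrices}
Let $G\in\R^{k\times k}$ and $g\in\R^k$ have independent standard normal entries. The null space of $[G,-g]$ is a uniformly distributed line. Hence
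\begin{equation}\label{cauchy}
G^{-1}g\quad\text{has the law of}\quad(g_1',\ldots,g_k')^\top/g_0',
\end{equation}
where the $g_i'$ are independent and standard normal.

The first lemma will give the link condition for a column-scaled Gaussian matrix.

\begin{lemma}\label{lem:gauss}
Let $0<a<1$ and $1/(1-a)<\kappa_0\le\kappa\le\kappa_1$. Put
\[
\Delta=\diag(i^\kappa)_{i\le k},\qquad W=G\diag(i^{\kappa-1/2})_{i\le k},\qquad z=W^{-1}g .
\]
For each $\rho>0$ there is $C$, depending only on $a,\kappa_0,\kappa_1,\rho$, such that the following holds with probability at least $1-\rho$. There is a factorization $W=O\Delta U$ with $O$ orthogonal, and
\[
\|\Delta^tU\Delta^{-t}\|+\|\Delta^tU^{-1}\Delta^{-t}\|\le C\quad(t=0,a),\qquad\|\Delta^az\|\le C .
\]
\end{lemma}
\begin{proof}
Orthogonalize the columns of $G$ from the last to the first. This gives $G=OR$ with $R$ lower triangular. By the Bartlett decomposition \cite{Mui82}, the entries of $R$ are independent, $R_{ii}^2$ is chi-squared with $i$ degrees of freedom, and $R_{ij}$ is standard normal for $i>j$. Extend $R$ to an infinite lower triangular array with this law.

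For $j<i$, let $R[j,i]$ be the principal block on the indices $j,\ldots,i$. It has the law of the triangular factor of an $i\times(i-j+1)$ Gaussian matrix. The standard bounds for the extreme singular values of such a matrix give, for $s\ge1$,
\begin{equation}\label{tails}
\BP\{\|R[1,i]\|>(2+s)\sqrt i\}\le e^{-s^2i/2},\qquad\BP\{\|R[j,i]^{-1}\|>se\sqrt i/j\}\le s^{-j};
\end{equation}
see \cite{CD05} and \cite[Propositions 10.1, 10.3 and A.3]{HMT11}.

Partition the indices into the blocks $\{2^I,\ldots,2^{I+1}-1\}$, $I\ge0$. For $I\ge J$, the block $R_{IJ}$ is a submatrix of $R[1,2^{I+1}]$. Since $R$ is triangular, $(R^{-1})_{IJ}$ is a submatrix of $R[2^J,2^{I+1}]^{-1}$. Put $\eta=((1-a)\kappa_0-1)/2>0$. Use the first bound in \eqref{tails} with $s=s_0$ and the second with $s=s_02^{\eta(I-J)}$. The failure probabilities sum to at most
\[
\sum_{I\ge0}e^{-s_0^22^I}+\sum_{J\ge0}s_0^{-2^J}\sum_{d\ge0}2^{-\eta d},
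\]
which is less than $\rho/2$ for large $s_0$. Outside this event,
\[
\|R_{IJ}\|\le C2^{I/2},\qquad\|(R^{-1})_{IJ}\|\le C2^{I/2-J+\eta(I-J)}\qquad(I\ge J).
\]
Let $U=\Delta^{-1}R\diag(i^{\kappa-1/2})$. For $t\in\{0,a\}$ we obtain
\begin{align*}
\|(\Delta^tU\Delta^{-t})_{IJ}\|&\le C2^{-((1-t)\kappa-1/2)(I-J)},\\
\|(\Delta^tU^{-1}\Delta^{-t})_{IJ}\|&\le C2^{-((1-t)\kappa-1-\eta)(I-J)}.
\end{align*}
Both right sides are at most $C2^{-\eta(I-J)}$. Summing over the block diagonals proves the bounds on $U$.

Finally, $\|\Delta^az\|^2=\sum_ii^{1-2(1-a)\kappa}(G^{-1}g)_i^2$, and the weights are at most $i^{-1-4\eta}$. By \eqref{cauchy} and Markov's inequality, this sum is at most $C$ with probability at least $1-\rho/2$.
\end{proof}

The second lemma shows that a single entry of $G^{-1}g$ is hard to estimate. As in \cite{BHSW20}, the proof uses the smallest singular value of a block that the algorithm has not seen.

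\begin{lemma}\label{lem:hard}
There are absolute constants $\rho_0>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $X=e_1^\top G^{-1}g$. If a randomized algorithm is given $g$, makes at most $k/2$ products with $G$ and $G^\top$, and returns $\widetilde X$, then $\BP\{|\widetilde X-X|>1\}\ge\rho_0$.
\end{lemma}
\begin{proof}
Condition on the transcript, that is, on $g$, the internal randomness, and all queries and answers. Let $\cV$ and $\cU$ be the spans of the vectors multiplied by $G$ and by $G^\top$. By induction on the queries and rotation invariance, the block of $G$ from $\cV^\perp$ to $\cU^\perp$ is conditionally standard Gaussian. The other three blocks are determined by the transcript. So are the subspaces
\[
\cN=(G^\top\cU)^\perp,\qquad\cN_0=\cN\cap\cV^\perp,\qquad\cN_1=\cN\cap\cN_0^\perp ,
\]
and $k':=\dim\cN_0\ge k/2$.

Almost surely $G$ is invertible and maps $\cN$ onto $\cU^\perp$. Its restriction to $\cN_0$ is a standard Gaussian map into $\cU^\perp$, independent of its restriction to $\cN_1$. Let $\Pi$ project onto the orthogonal complement of $G\cN_1$ in $\cU^\perp$, which has dimension $k'$. Then $G'=\Pi G|_{\cN_0}$ is a $k'\times k'$ standard Gaussian matrix, conditionally on the transcript. For each $x\in\cN_0$ there is $x'\in\cN_1$ with $G(x+x')=G'x$, and $\|x+x'\|\ge\|x\|$. Therefore
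\[
\sigma_k(G)\le\sigma_{k'}(G').
\]

Edelman \cite{Ede88} proved that $\BP\{\sqrt k\,\sigma_k(G)\le s\}\to1-e^{-s-s^2/2}$ as $k\to\infty$. Let $\mathcal E$ be the event $\sqrt k\,\sigma_k(G)\le s$. It occurs whenever $\sqrt{k'}\,\sigma_{k'}(G')\le s/\sqrt2$. So for each small $s>0$ and all $k\ge k_0(s)$,
\begin{equation}\label{edel}
\BP(\mathcal E)\le2s,\qquad\BP(\mathcal E\mid\text{transcript})\ge s/2 .
\end{equation}

Let $\rho=\BP\{|\widetilde X-X|>1\}$, and assume that $\rho\le1/6$. By \eqref{cauchy}, $X$ is standard Cauchy, so $\BP\{|X|\le2\}>2/3$. Hence $\BP\{|\widetilde X|\le3\}\ge1/2$. Since $\widetilde X$ is determined by the transcript, \eqref{edel} gives
\begin{equation}\label{low}
\BP(\mathcal E\cap\{|X|\le4\})\ge\BP(\mathcal E\cap\{|\widetilde X|\le3\})-\rho\ge s/4-\rho .
\end{equation}

We now bound the left side from above. Let $v$ be the last right singular vector of $G$. Up to sign it is uniform on the sphere and independent of $\sigma_k(G)$, and $\BP\{\sqrt k\,|v_1|\le\sqrt s\}\le C\sqrt s$. Given $G$, the variable $X$ is centered normal with standard deviation at least $|v_1|/\sigma_k(G)$. On $\mathcal E\cap\{\sqrt k\,|v_1|>\sqrt s\}$ this is at least $s^{-1/2}$, so $|X|\le4$ has conditional probability at most $C\sqrt s$. Thus the left side of \eqref{low} is at most $Cs^{3/2}$, with $C$ absolute. Fix $s$ so small that $Cs^{3/2}\le s/8$. Then $\rho\ge s/8$.
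\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
Let $0<a<1$, $\alpha>0$ and $0<\gamma<1-a$. There are $c,C_*>0$, depending only on $a,\alpha,\gamma$, with the following property. Let $C_0\ge C_*$, $0<u\le a+2$ and $\delta\le E\le\sqrt\delta$. Suppose that a randomized algorithm makes at most $q$ products with $L$ and $L^\top$. Suppose also that on every admissible problem with $A=\diag(j^{-\alpha})$ its error is at most $cE$ with probability at least $2/3$. Then
\[
q+1\ge c\min\{n,\ \varkappa^\gamma\}.
\]
\end{theorem}
\begin{proof}
In this proof the constants depend only on $a,\alpha,\gamma$. We use the notation \eqref{diagA} and \eqref{kap}. The assumptions on $E$ give
\begin{equation}\label{ES}
S\ge1,\qquad ES^a\le1,\qquad ES^{-a}=\delta .
\end{equation}
We may assume that $\min\{n,\varkappa^\gamma\}$ exceeds a large constant.

\emph{Step 1: selecting coordinates.} Put
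\[
j_0=\lceil S^{a/\alpha}\rceil,\qquad p_0=\frac a{\alpha\gamma},\qquad k=\Big\lfloor\min\Big\{\frac n4,\ \Big(\frac n{4j_0}\Big)^{1/p_0}\Big\}\Big\rfloor .
\]
Then $k\asymp\min\{n,\varkappa^\gamma\}$, and in particular $k\ge k_0$. Let $p$ be the least number with $p\ge p_0$ and $j_0k^p\ge k$. Then $p\le\max\{p_0,1\}$ and $j_0k^p\le n/4$. Moreover, $i\le j_0i^p$ for all $i\le k$. The indices
\[
j_i=\lceil j_0i^p\rceil+i\qquad(1\le i\le k)
\]
are strictly increasing, exceed $1$, and satisfy $j_0i^p\le j_i\le3j_0i^p\le n$. With $\kappa=p\alpha/a$ we obtain
\begin{equation}\label{nus}
\nu_{j_i}\asymp S\,i^\kappa,\qquad\frac1{1-a}<\frac1\gamma\le\kappa\le\max\Big\{\frac1\gamma,\frac\alpha a\Big\}.
\end{equation}

\emph{Step 2: the random problem.} Write $x\in\R^n$ as $(x_1,y,x')$, where $y=(x_{j_1},\ldots,x_{j_k})$ and $x'$ contains the remaining coordinates. Let $D'$ be the corresponding part of $D$. With $W$ and $z$ as in Lemma \ref{lem:gauss}, define
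\[
L(x_1,y,x')=\big(x_1,\ S(Wy-Ex_1g),\ D'x'\big),\qquad x_*=(1,Ez,0).
\]
Assume the event of Lemma \ref{lem:gauss} with $\rho=\rho_0/3$. Then $\|Lx\|=\|\widetilde D\widetilde Ux\|$, where
\[
\widetilde D=\diag(1,S\Delta,D'),\qquad\widetilde U(x_1,y,x')=\big(x_1,\ U(y-Ex_1z),\ x'\big).
\]
The inverse of $\widetilde U$ maps $(x_1,y,x')$ to $(x_1,U^{-1}y+Ex_1z,x')$. By Lemma \ref{lem:gauss} and \eqref{ES}, both $\widetilde U$ and $\widetilde U^{-1}$ are bounded by a constant in each of the norms $\|x\|$ and $\|\widetilde D^ax\|$. In addition,
\[
\|\widetilde D\widetilde U\Lambda^{-1}\|=\|\Lambda\widetilde U^{-1}\widetilde D^{-1}\|=1 .
\]
Lemma \ref{lem:heinz}, applied to $\widetilde U$ and to $\widetilde U^{-1}$, gives the first equivalence in
\[
|x|_a\asymp\|\widetilde D^a\widetilde Ux\|\asymp\|\widetilde D^ax\|\asymp\|D^ax\|,
\]
and \eqref{nus} gives the last. This is the link condition, with some constant $C_*$.

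Next, $Lx_*=e_1$ and $L^\top e_1=e_1$, so $\Lambda^2x_*=e_1$. Therefore
\[
|x_*|_u\lesssim|x_*|_{a+2}=|e_1|_a\lesssim1,\qquad\|Ax_*-e_1\|\lesssim S^{-a}E\|z\|\lesssim\delta .
\]
So for a constant $C_2$, the problem with $\hx=x_*/C_2$ and $b=e_1/C_2$ is admissible with probability at least $1-\rho_0/3$.

\emph{Step 3: the reduction.} The matrix $A$ and the vector $b$ do not depend on $G$. Given $g$, a product with $L$ or $L^\top$ can be simulated by one product with $G$ or $G^\top$. The coordinate $j_1$ of $\hx$ equals $EX/C_2$, where $X=e_1^\top G^{-1}g$. Let $c\le1/C_2$. On an admissible problem, the algorithm then determines $X$ to within $1$ with probability at least $2/3$.

Run it independently $r$ times, stopping each run after $q$ products, and take the median of the estimates. For an absolute constant $r$, the median fails with probability at most $\rho_0/3$ on every admissible problem. The total failure probability is at most $2\rho_0/3$. By Lemma \ref{lem:hard}, $rq>k/2$.
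\end{proof}

The choice $E=\sqrt\delta$ gives the statement in the abstract. With fewer products, no algorithm improves by more than a constant factor on the worst-case bound $O(\sqrt\delta)$ of the standard form, which ignores $L$. At the other end of the range we obtain the threshold.

\begin{corollary}\label{cor:threshold}
Let $a<u\le a+2$.
\begin{enumerate}
\item[(i)] If $a\ge1$, the error $C\delta^{u/(a+u)}$ is attained with a number of products with $A,A^\top,L,L^\top$ that is independent of $n$.
\item[(ii)] Let $a<1$, $0<\gamma<1-a$, $C_0\ge C_*$ and $K\ge1$, and let $\delta$ be small in terms of $K$. Suppose that an algorithm attains the error $K\delta^{u/(a+u)}$ with probability at least $2/3$ on all admissible problems. Then it needs at least
\[
c_K\min\big\{n,\ (\delta^{1/(a+u)}N)^\gamma\big\}-1
\]
products with $L$ and $L^\top$.
\item[(iii)] If $\alpha(1-a)>a$, and $C_0$ and then $K$ are large enough, the number of products needed in {\rm(ii)} is $\Theta(n)$ as $n\to\infty$ with $\delta$ small and fixed.
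\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem \ref{thm:upper}(ii). For (ii), apply Theorem \ref{thm:lower} with $E=K\delta^{u/(a+u)}/c$. Since $u>a$, this is at most $\sqrt\delta$ for small $\delta$. For (iii), choose $a/\alpha<\gamma<1-a$, so that $N^\gamma/n\to\infty$, and compare with Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}
Some lower bound on $C_0$ is necessary in Theorem \ref{thm:lower}. If $C_0=1$, then $\Lambda=(A^\top A)^{-1/(2a)}$ is determined by $A$, and no product with $L$ is needed. The theorem is also a worst-case statement about a matrix $L$ given as a black box. It does not restrict methods that exploit a known structure of $L$, such as banded factorizations or multigrid.
\end{remark}

\section{Concluding remarks}\label{sec6}
Under the link condition and polynomial decay of the singular values, the index $a$ decides whether solves with $L$ can be avoided. For $a>1$ and $\alpha>1/2$, the two-sided uniformly randomized GSVD is an order-optimal regularization method, and \eqref{star} gives its optimal tolerance for the a priori parameter. For $a<1$ and $u>a$, no method based on products attains the optimal order at a worst-case cost independent of the mesh, once the link constant is large. The exponent of that cost in $\cond L$, capped by the dimension, tends to $1-a$ as the link constant grows.

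Our assumptions exclude underdetermined and severely ill-posed problems, regularization matrices with a null space, and data-driven choices of $\lambda$. For $a<1$, the exact exponent for a fixed link constant also remains open.

\end{document}
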